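# ON THE LIMITS OF LIPSCHITZ TIME DEPENDENCE IN FREE TIME PROBLEMS WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** For free time problems with $C^1$ data and mixed constraints satisfying a Mangasarian–Fromovitz condition, de Pinho, Domini and Silva express the rate of change of the Hamiltonian through the multipliers of the constraints. We show that this law does not extend to data that are Lipschitz in time. In our example the control set is compact and convex, and the dynamics and constraints are entire in the state and control. The dynamics are autonomous, and the only mixed constraints are two equalities whose multipliers must vanish. Yet the Hamiltonian along a global minimizer is an arbitrarily prescribed Lipschitz function. Conversely, take Lipschitz data with continuous state and control derivatives, under the same constraint qualification. A generalized gradient form of the law holds if these derivatives, for the equality constraints, are Lipschitz in time. No weaker concave modulus of continuity suffices.

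**Keywords:** Optimal control, free time, mixed constraints, Hamiltonian, counterexample.

## 1. INTRODUCTION

We ask how much time regularity the maximum principle needs for the problem

$$(P)\quad\begin{cases}\text{Minimize } l(a,x(a),b,x(b))\\ \text{subject to}\\ \dot x(t)=f(t,x(t),u(t))\quad\text{a.e. }t\in[a,b]\\ h(t,x(t),u(t))=0,\quad g(t,x(t),u(t))\le0\quad\text{a.e. }t\in[a,b]\\ u(t)\in U\quad\text{a.e. }t\in[a,b]\\ (a,x(a),b,x(b))\in E.\end{cases}$$

The unknowns are the interval $[a,b]$, an absolutely continuous state $x$ in $\mathbb R^n$ and a measurable control $u$ in $\mathbb R^k$. The functions $h$ and $g$ are vector valued.

The smooth theory is treated in [10] under full rank conditions and in [8] under positive linear independence. De Pinho, Domini and Silva [5] (see also [7]) allow any compact $U$ under a Mangasarian–Fromovitz condition, by combining a time transformation with results of Clarke and de Pinho [4]. Their conditions include an *evolution law*: along the minimizer, the derivative of the Hamiltonian equals the partial time derivative of the Lagrangian.

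Without mixed constraints, Lipschitz time dependence suffices for a generalized gradient form of this law [14, Chapter 8]. Regularity of the Hamiltonian under weak time dependence is also studied in [11] and, for sweeping processes, in [2]. With nonsmooth mixed constraints, the general conditions of [4, 9] involve normal cones, and explicit multiplier forms are obtained under additional assumptions [4, 6, 9]. For this reason [5] assumes smoothness in time. It names the Lipschitz case as a priority, and the expected loss of explicit multipliers as a drawback calling for further research.

We prove that this loss is unavoidable, even when time is the only nonsmooth variable of the dynamics and constraint functions. In our example the Lagrangian does not depend on time at all, so changing the notion of derivative cannot repair the law. We know of no earlier example of this kind. We also locate the obstruction. Under hypotheses (A1)–(A3) below, it disappears if there are no equality constraints, if their state and control derivatives are Lipschitz in time, or if a full rank condition holds with $U$ inactive.

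Sections 2–4 contain notation, the law in question and the known results that we use. Section 5 states the theorems, which are proved in Sections 6 and 7. Section 8 concludes.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball and $d_A$ for the distance to $A$. The limiting and Clarke normal cones are $N^L$ and $N^C$, and $\partial^L$ is the limiting subdifferential [3, 12, 14]. Distances between sets are Hausdorff distances. On $W^{1,1}[\bar a,\bar b]$ we use the norm $\|X\|=|X(\bar a)|+\|\dot X\|_{L^1}$. Set

$$\Omega(t,x)=\{u\in U:\ h(t,x,u)=0,\ g(t,x,u)\le0\}.$$

An admissible process $([\bar a,\bar b],\bar x,\bar u)$ is a *strong local minimum* if it minimizes the cost among admissible processes with $|a-\bar a|$, $|b-\bar b|$ and $\|x-\bar x\|_\infty$ small. Here arcs are extended by their end values.

For a scalar locally Lipschitz $\varphi$, let $\partial_t\varphi(t,x,u)$ be the closed interval between the lower and upper limits of

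$$\frac{\varphi(t'+\delta,x',u')-\varphi(t',x',u')}{\delta}\qquad\text{as }(t',x',u')\to(t,x,u),\ \delta\downarrow0.$$

This is the projection of Clarke's generalized gradient on the time axis. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$.

## 3. THE EVOLUTION LAW

The following hypotheses refer to a process $([\bar a,\bar b],\bar x,\bar u)$ with $\bar a<\bar b$.

**(A1)** $U$ is compact, $E$ is closed and $l$ is locally Lipschitz.

**(A2)** $f,h,g$ are locally Lipschitz. Their derivatives with respect to $(x,u)$ exist and are continuous in $(t,x,u)$.

**(A3)** At every point $(t,\bar x(t),u)$ with $t\in[\bar a,\bar b]$ and $u\in\Omega(t,\bar x(t))$,

$$\gamma\ge0,\quad\langle\gamma,g\rangle=0,\quad 0\in D_u\{\langle\lambda,h\rangle+\langle\gamma,g\rangle\}+N^L_U(u)\quad\Longrightarrow\quad(\lambda,\gamma)=0.$$

The normal cone has the usual sign, as in condition $[M_*^\epsilon]$ of [5]. Hypothesis (H4) there is printed with the opposite sign. This makes no difference in our examples, which have no inequalities.

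Define the Lagrangian $\mathcal H=\langle p,f\rangle-\langle\lambda,h\rangle-\langle\gamma,g\rangle$. A *multiplier* consists of a scalar $\lambda_0\ge0$, absolutely continuous functions $p,r$ and measurable functions $\lambda,\gamma,\mu$ such that, along the process,

- **(M1)** $(p(t),\lambda_0)\ne0$ for all $t$;
- **(M2)** $\gamma\ge0$, $\langle\gamma,g\rangle=0$, $\mu\in N^C_U(\bar u)$ and $(-\dot p,\mu)=D_{x,u}\mathcal H$ a.e.;
- **(M3)** $r=\langle p,f(t,\bar x,\bar u)\rangle=\max_{u\in\Omega(t,\bar x)}\langle p,f(t,\bar x,u)\rangle$ a.e.;
- **(M4)** $(-r(\bar a),p(\bar a),r(\bar b),-p(\bar b))\in(\lambda_0\partial^Ll+N^L_E)(\bar a,\bar x(\bar a),\bar b,\bar x(\bar b))$.

For $C^1$ data, Theorem 6.1 of [5] asserts that a strong local minimum has a multiplier satisfying

$$\dot r=D_t\mathcal H\quad\text{a.e.}\tag{1}$$

For Lipschitz data one would expect $\dot r\in\partial_t\mathcal H$, or at least the weaker inclusion

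$$\dot r\in\partial_t\langle p,f\rangle-\sum_i\lambda_i\,\partial_th_i-\sum_i\gamma_i\,\partial_tg_i\quad\text{a.e.}\tag{2}$$

In all these derivatives $p,\lambda,\gamma$ are held fixed.

## 4. AUXILIARY RESULTS

The following standard facts are used only in Section 7.

**Lemma 4.1** *Let $U$ be compact and let $h(\pi,u),g(\pi,u)$ be $C^1$, with $\pi$ in an open convex set. Put $S=\{(\pi,u):u\in U,\ h=0,\ g\le0\}$. Suppose that at each point of $S$ we have $|D_\pi(h,g)|\le K$ and*

$$|(\lambda,\gamma)|\le M\,|D_u\{\langle\lambda,h\rangle+\langle\gamma,g\rangle\}+\mu|\tag{3}$$

*whenever $\gamma\ge0$, $\langle\gamma,g\rangle=0$ and $\mu\in N_U^L(u)$. Then every limiting normal to $S$ equals $D_{\pi,u}\{\langle\lambda,h\rangle+\langle\gamma,g\rangle\}+(0,\mu)$ for some such $\lambda,\gamma,\mu$. If $S\neq\emptyset$, its sections are all nonempty and are $MK$-Lipschitz in $\pi$.*

*Proof.* The first assertion is [12, Theorem 6.14]. It gives $|A|\le MK|B|$ for each limiting normal $(A,B)$. By the Mordukhovich criterion [12, Theorem 9.40], the section map has the Aubin property with modulus at most $MK$ throughout its graph. Compactness of $U$ makes its domain open and relatively closed, and yields the same local Lipschitz modulus. Convexity of the parameter set gives the global bound. ∎

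**Theorem 4.2** *Let $F$ be bounded and Lipschitz, with nonempty closed values, near a trajectory $X_*$ of $\dot X\in F(X)$. Let $\ell$ be locally Lipschitz. Suppose that, among trajectories, $X_*$ is a $W^{1,1}$ local minimizer of*

$$\ell(X(\bar a),X(\bar b))+\eta\int_{\bar a}^{\bar b}|\dot X-\dot X_*|\,ds.$$

*Then there is an arc $P$ with $(P(\bar a),-P(\bar b))\in\partial^L\ell(X_*(\bar a),X_*(\bar b))$ such that, a.e.,*

$$\dot P\in\operatorname{co}\{A:\ (A,P')\in N^L_{\operatorname{Gr}F}(X_*,\dot X_*)\text{ for some }P'\in P+\eta\mathbb B\},$$
$$\langle P,V-\dot X_*\rangle\le\eta|V-\dot X_*|\quad\text{for all }V\in F(X_*).$$

This is the extended Euler–Lagrange theorem [14, Chapter 7] with the integral adjoined as a state. The cost multiplier is $1$ because the endpoints are unconstrained.

We also use Filippov's estimate [14, Chapter 2]. Suppose $F$ is $K$-Lipschitz on balls of a fixed radius about an arc $Z$, and $\Delta=\int d_{F(Z)}(\dot Z)\,ds$ is sufficiently small. Then some trajectory $X$ satisfies $\|X-Z\|\le e^{K(\bar b-\bar a)}\Delta$.

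## 5. PROBLEMS WITH LIPSCHITZ TIME DEPENDENCE

Our main result is the following.

**Theorem 5.1** *Let $R:[0,1]\to\mathbb R$ be Lipschitz, and let $\omega$ be a modulus with $\omega(\delta)/\delta\to\infty$ as $\delta\downarrow0$. There are a problem (P) and a global minimizer $([0,1],\bar x,\bar u)$ satisfying (A1)–(A3) such that:*

*(i) $n=3$, $f$ is autonomous, $l$ is $C^1$, and $E$ is a linear subspace leaving both end times free. There are two equality constraints and no inequality constraints.*

*(ii) On bounded sets, $|D_{x,u}h(t,x,u)-D_{x,u}h(s,x,u)|\le C\omega(|t-s|)$.*

*(iii) Every multiplier has $\lambda_0>0$, $\lambda=0$ a.e., and $r=\lambda_0R$.*

*In addition, either one of the following can be arranged:*

*(a) $U$ is convex, $f$ and $h_1$ are polynomials, and $h_2$ is affine in $x$ and entire in $u$;*

*(b) $U$ is a convex polytope.*

Take $R(t)=t$. For every multiplier the Lagrangian is independent of its time argument, whereas $\dot r=\lambda_0>0$. Thus (2) fails, and it still fails if the intervals $\partial_th_i$ are replaced by arbitrary sets of real numbers.

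The next theorem shows which features of the example are necessary. Say that $\varphi$ has *property* (T) if, for almost every $t$, the derivative $D_t\varphi(t,x,u)$ exists for all $(x,u)$ and is continuous in $(x,u)$.

**Theorem 5.2** *Let $([\bar a,\bar b],\bar x,\bar u)$ be a strong local minimum of (P) satisfying (A1)–(A3). It has a multiplier with $p,r$ Lipschitz and $|(\lambda,\gamma)|\le C|p|$ a.e., for which the following hold.*

*(i) If $h$ is absent or has property (T), then*

$$\dot r\in\partial_t\langle p,f\rangle-\langle\lambda,D_th\rangle-\sum_i\gamma_i\,\partial_tg_i\quad\text{a.e.}$$

*(ii) If $f,h,g$ all have property (T), then (1) holds.*

*(iii) Suppose that, for almost every $t$, $\bar u(t)\in\operatorname{int}U$ and the $u$-gradients of the equalities and active inequalities are linearly independent. Then $\dot r\in\partial_t\mathcal H$ a.e.*

In particular, multipliers do exist in Theorem 5.1, and its assumption that $R$ is Lipschitz cannot be weakened.

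### 5.1. The Exact Modulus

**Corollary 5.3** *Fix a modulus $\omega$. Consider all strong local minima, of all problems (P), for which (A1)–(A3) and condition (ii) of Theorem 5.1 hold. Each of them has a multiplier satisfying (2) if and only if $\omega(\delta)=O(\delta)$ as $\delta\downarrow0$.*

*Proof.* By concavity, $\omega(\delta)/\delta$ is either bounded or tends to infinity. In the second case apply Theorem 5.1 with $R(t)=t$.

In the first case, the time difference quotients of $h$ are locally equi-Lipschitz in $(x,u)$. For almost every $t$ they converge on a countable dense set of points $(x,u)$. Hence they converge everywhere, to a continuous function. So $h$ has property (T), and Theorem 5.2(i) gives (2). ∎

## 6. PROOF OF THEOREM 5.1

Rescaling the cost, we may assume that $R$ is $1$-Lipschitz. Extend it to $\mathbb R$ by constants.

The idea is as follows. One control acts as a clock, and setting it slightly wrong produces a first order gain. This avoids a penalty only if a planar state moves along $(1,e)$, where $e$ is the time slope of a function $\beta$ at the scale of the clock error. We make that slope oscillate faster and faster as the scale decreases. Following it then costs more than the gain, although the cost of velocity has zero derivative at rest.

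Step 1 adapts the classical passage from divergent bounded martingales to nondifferentiable Lipschitz curves in Banach spaces [1, Chapter 5]. Step 4 uses the coding of digits behind Whitney's example [15].

### Step 1. A function whose slope depends on the scale

Put $N_j=10^{j^2}$ and $B_j=2\exp(j(N_1+\dots+N_j))$ for $j\ge1$. Let $\delta_0=1$. Choose $\delta_j$ successively so that $\delta_{j-1}/\delta_j$ is an even integer at least $10^4$, and

$$B_j\delta_j\le2^{-j},\qquad B_j\min(\delta,2\delta_j)\le2^{-j}\omega(\delta)\quad\text{for all }\delta>0.\tag{4}$$

This is possible because $\omega$ is nondecreasing and $\omega(\delta)/\delta\to\infty$.

Call the intervals $[i\delta_j,(i+1)\delta_j)$, $i\in\mathbb Z$, the *$j$-cells*. Let $e_j=(-1)^i$ on the $i$-th one. Put $m_0=m_1=0$ and $m_j=e_{j-1}$ for $j\ge2$. With $\Pi_0=1$, define

$$\Pi_j(t,w)=\prod_{i=1}^j\frac{1+e_i(t)\cos(N_iw)}2,$$

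$$\beta_j(t,w)=\cos(N_jw)\int_0^t(m_j-m_{j-1})(\tau)\,\Pi_{j-1}(\tau,w)\,e_j(\tau)\,d\tau,\qquad\beta=\sum_{j\ge2}\beta_j.$$

The factor $e_j$ has mean zero on each $(j-1)$-cell, and the other factors are constant there. So for complex $w$ with $|\operatorname{Im}w|\le j$,

$$|\beta_j(t,w)|\le B_j\delta_j,\qquad|\beta_j(t,w)-\beta_j(s,w)|\le B_j\min(|t-s|,2\delta_j).$$

For real $w$ the same bounds hold with $2$ in place of $B_j$. By (4), $\beta$ is continuous and is entire in $w$. For real $w$, Cauchy's estimates give

$$|D_w\beta|\le1,\qquad|D_w\beta(t,w)-D_w\beta(s,w)|\le\omega(|t-s|).\tag{5}$$

Since $\Pi_{j-1}e_j\cos(N_jw)=2\Pi_j-\Pi_{j-1}$, induction on $j$ shows that, for a.e. $t$,

$$D_t\sum_{i\le j}\beta_i=\Pi_jm_j+\sum_{i=1}^j(\Pi_{i-1}-\Pi_i)(2m_{i-1}-m_i).\tag{6}$$

For real $w$ this is a convex combination of numbers in $[-3,3]$. Hence $\beta$ is $3$-Lipschitz in $t$. Moreover, (6) differs from $m_j$ by at most $4(1-\Pi_j)$.

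For $s\in[0,1]$ put $w_0=0$. Let $w_j$ be the least number not below $w_{j-1}$ with $\cos(N_jw_j)=e_j(s)$. The limit $w(s)$ is a bounded Borel function of $s$, and $|w(s)-w_j|\le4\pi/N_{j+1}$. Therefore

$$\sum_{j\ge1}\frac{1-e_j(s)\cos(N_jw(s))}2\le4\pi^2\sum_{j\ge1}\Big(\frac{N_j}{N_{j+1}}\Big)^2<10^{-4}.$$

It follows that $1-\Pi_j(t,w(s))\le10^{-4}$ whenever $t$ and $s$ lie in the same $j$-cell.

Now let $j\ge2$ and $e\in\{-1,1\}$. Consider a $j$-cell on which $e_{j-1}=e_j=e$. There $m_j=m_{j+1}=e$, so $\beta_{j+1}$ is constant in time. Use (6) for the terms up to $j$, and $|\beta_i|\le2\delta_i$ for $i\ge j+2$. For $t$ and $s$ in that cell we obtain

$$|\beta(t,w(s))-\beta(s,w(s))-e(t-s)|\le10^{-3}|t-s|+8\delta_{j+2}.\tag{7}$$

Let $G_j^e$ be the union of the middle halves of all such cells. It occupies one eighth of every $(j-2)$-cell.

### Step 2. The constraints

Set

$$\Gamma(s)=\big(s,\ w(s),\ \beta(s,w(s)),\ R(s)\big),\qquad\Theta=\Gamma([0,1])\subset\mathbb R^4.$$

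For the rest of this section the state is written $(x,y)\in\mathbb R^2\times\mathbb R$. For $v\in\mathbb R^2$ and $\theta\in\mathbb R^4$ define

$$h_1=v_1-x_1-t+\theta_1,\qquad h_2=v_2-x_2-\beta(t,\theta_2)+\theta_3,\tag{8}$$

$$Q=|v_1|+|v_2|+d_\Theta(\theta).$$

**Lemma 6.1** *If $h=0$, then*

$$|R(t)-\theta_4|\le|x|+2Q.\tag{9}$$

*If also $t\in G_j^e$ and $\delta_{j+1}/64\le|x|\le\delta_j/16$, then*

$$|x_2-ex_1|\le|x|/16+3Q.\tag{10}$$

*Proof.* It suffices to prove both inequalities with $Q_s=|v_1|+|v_2|+|\theta-\Gamma(s)|$ in place of $Q$, for each $s\in[0,1]$. Put $\Delta_1=t-s$ and $\Delta_2=\beta(t,w(s))-\beta(s,w(s))$. From (5) and (8),

$$|x_1+\Delta_1|\le Q_s,\qquad|x_2+\Delta_2|\le2Q_s.$$

Thus $|R(t)-\theta_4|\le|t-s|+Q_s\le|x|+2Q_s$.

Inequality (10) is immediate if $Q_s\ge|x|$. Otherwise $|t-s|\le2|x|\le\delta_j/8$, so $s$ lies in the $j$-cell of $t$. By (7),

$$|x_2-ex_1|\le3Q_s+2\cdot10^{-3}|x|+8\delta_{j+2}.$$

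Since $8\delta_{j+2}\le0.0512|x|$, this proves (10). ∎

### Step 3. An integral inequality

Put $C_0=32/\delta_2$ and

$$\Psi(z)=\sup_{j\ge2}\big(8\delta_{j-2}z-\delta_{j+1}/32\big),\qquad z\ge0.$$

The function $\Psi$ is convex and nondecreasing, and $0\le\Psi(z)\le8z$. Any fixed finite set of terms in the supremum is negative for small $z$, and the slopes tend to zero. Hence

$$\Psi(z)=o(z)\quad\text{as }z\downarrow0.\tag{11}$$

**Lemma 6.2** *Let $x:[a,b]\to\mathbb R^2$ be absolutely continuous with $x(a)=x(b)=0$. Let $v,\theta$ be measurable with $h=0$ a.e. Then*

$$\int_a^b|x|\,dt\le\int_a^b\big(48Q+\Psi(|\dot x|)+C_0|x|^2\big)\,dt.$$

*Proof.* Extend $x$ and $Q$ by zero, and let $T=\{t:0<|x(t)|\le\delta_2/32\}$. Outside $T$ we have $|x|\le C_0|x|^2$.

For $t\in T$ take the index $j\ge2$ with $\delta_{j+1}/32<|x(t)|\le\delta_j/32$, and select the $(j-2)$-cell containing $t$. The maximal selected cells are disjoint and cover $T$.

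Let $I$ be one of them, say a $(j-2)$-cell, and put $\rho=\sup_{I\cap T}|x|$. Maximality gives $\delta_{j+1}/32<\rho\le\delta_j/32$. Also $\rho=|x(t_0)|$ for some $t_0\in\bar I$. It is enough to show that

$$\rho\,\delta_{j-2}\le\int_I\big(48Q+\Psi(|\dot x|)\big)\,dt.\tag{12}$$

Suppose first that $\int_I|\dot x|>\rho/4$. By Jensen's inequality, the mean of $\Psi(|\dot x|)$ over $I$ is at least

$$\Psi\Big(\frac{\rho}{4\delta_{j-2}}\Big)\ge2\rho-\frac{\delta_{j+1}}{32}\ge\rho.$$

This gives (12).

Otherwise $|x-x(t_0)|\le\rho/4$ on $I$. Then $I\subset[a,b]$, and $\delta_{j+1}/64\le|x|\le\delta_j/16$ on $I$. Choose the sign $e$ with $|x_2(t_0)-ex_1(t_0)|\ge\rho$. Almost everywhere on $I\cap G_j^e$, (10) gives

$$3Q\ge\rho-\frac{\sqrt2}4\rho-\frac5{64}\rho\ge\frac\rho2.$$

That set has measure $\delta_{j-2}/8$, so (12) follows. ∎

### Step 4. Replacing the distance function by smooth data

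There is a bounded Borel map $\xi:\Theta\to\mathbb R^{12}$ with

$$|\xi(\theta)-\xi(\theta')|^2\ge2|\theta-\theta'|.\tag{13}$$

To construct it, identify the octal digits $d_1,d_2,\dots$ of $z\in[0,1)$ with elements of $\{0,1\}^3$. Set $\chi(z)=\sum_i(2/5)^{i-1}d_i$. If the expansions of $z$ and $z'$ first differ at place $i$, then

$$|\chi(z)-\chi(z')|^2\ge\tfrac19(4/25)^{i-1}\ge\tfrac19\,8^{-(i-1)}\ge\tfrac19|z-z'|.$$

Now rescale $\Theta$ into $[0,1)^4$, apply $\chi$ to each coordinate, and multiply by a large constant.

For version (a), let

$$U_1=\overline{\operatorname{co}}\,\{(\theta,\xi(\theta),|\xi(\theta)|^2):\theta\in\Theta\},\qquad V(\theta,\xi,\kappa)=\kappa-|\xi|^2.$$

Take a convex combination, with weights $c_i$, of the generating points belonging to $\theta^i\in\Theta$. At this combination,

$$V=\frac12\sum_{i,i'}c_ic_{i'}|\xi(\theta^i)-\xi(\theta^{i'})|^2\ge\sum_{i,i'}c_ic_{i'}|\theta^i-\theta^{i'}|\ge\sum_ic_i|\theta^i-\theta|\ge d_\Theta(\theta).$$

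By continuity, $V\ge d_\Theta(\theta)$ on all of $U_1$. At the generating points, $V=0$.

### Step 5. The problem and its multipliers

Choose $c$ larger than every value of $|v_1|+|v_2|$ allowed by $h=0$ when $t\in[0,1]$, $x=0$ and $(\theta,\xi,\kappa)\in U_1$. Let $U=U_1\times U_2\times U_3$, where

$$U_2=\{(v,v_0):|v_1|+|v_2|\le v_0\le c\},$$
$$U_3=\{(q,q_0)\in\mathbb R^2\times\mathbb R:|q|\le1,\ \Psi(|q|)\le q_0\le8\}.$$

The set $U$ is compact and convex. Consider the problem

$$\begin{cases}\text{Minimize } y(b)+\int_a^bR(t)\,dt+a^2+(b-1)^2\\ \text{subject to}\\ \dot x=q,\qquad\dot y=-\theta_4+50(v_0+V)+q_0+C_0|x|^2\\ h_1=h_2=0,\qquad u\in U\\ x(a)=x(b)=0,\qquad y(a)=0.\end{cases}$$

The cost is a $C^1$ function of the endpoints. Hypotheses (A1) and (A2), and assertions (i), (ii) and (a), follow from Step 1.

*Optimality.* For every admissible process, $v_0+V\ge Q$. By (9) and Lemma 6.2, its cost is at least

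$$\int_a^b\big(-|x|+48Q+\Psi(|\dot x|)+C_0|x|^2\big)\,dt\ge0.$$

Cost zero is attained on $[0,1]$. Take $x,v,v_0,q,q_0$ all zero, and use the generating point of $U_1$ with $\theta=\Gamma(t)$. This is our global minimizer. Along it, $\dot y=-R(t)$.

*Hypothesis (A3).* The $U_2$ component of the inclusion in (A3) reads $(-\lambda,0)\in N_{U_2}(v,v_0)$. It implies $\langle\lambda,v'-v\rangle\ge0$ whenever $|v_1'|+|v_2'|\le c$. Since $|v_1|+|v_2|<c$, we get $\lambda=0$.

*The multipliers.* Take any multiplier and write $p=(p_x,p_y)$. Conditions (M2) and (M4) give $p_y\equiv-\lambda_0$. Varying only $(q,q_0)$ in (M3), we find that for a.e. $t$,

$$\langle p_x(t),q\rangle\le\lambda_0\Psi(|q|)\quad\text{for all }|q|\le1.$$

By (11), $p_x\equiv0$. Thus $\lambda_0>0$ by (M1). Along the minimizer, the $x$ component of (M2) is $-\dot p_x=\lambda$, so $\lambda=0$ a.e. Finally, (M3) gives $r=p_y\dot y=\lambda_0R$. This proves (iii).

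### Step 6. Version (b)

Let $K$ be the closure of $\xi(\Theta)$. By (13), the inverse of $\xi$ extends to a map $\Xi:K\to\overline\Theta$ with $|\Xi(\xi)-\Xi(\xi')|\le|\xi-\xi'|^2$. Whitney's extension theorem [13, Chapter VI] extends $\Xi$ to a $C^{1,1}$ map on $\mathbb R^{12}$ whose derivative vanishes on $K$. Hence $d_\Theta(\Xi(\xi))\le Cd_K(\xi)^2$.

The regularized distance to $K$ [13, Chapter VI] is comparable to $d_K$, and off $K$ it is smooth with bounded gradient. A large multiple of its square is therefore a $C^1$ function $V\ge d_\Theta\circ\Xi$ vanishing on $K$. Use this $V$, take for $U_1$ a cube containing $K$, and substitute $\theta=\Xi(\xi)$.

Next, take $U_3=[-1,1]^2$ and substitute $q_0=\widetilde\Psi(|q|)$, where

$$\widetilde\Psi(z)=\int_0^{2z}\frac{\Psi(\tau)}\tau\,d\tau.$$

The integrand is continuous and nondecreasing, and it tends to $0$ at $0$. So $\widetilde\Psi\ge\Psi$, and $\widetilde\Psi(|q|)$ is $C^1$ with zero derivative at $q=0$.

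Now $U$ is a polytope, and the dynamics and constraints are $C^1$ in the state and control. The arguments of Step 5 apply with $\xi=\xi(\Gamma(t))$ along the minimizer. ∎

## 7. PROOF OF THEOREM 5.2

We combine the time transformation used in [5] with mollification and Ekeland's principle.

### Step 1. Approximation

Let $f^j,h^j,g^j$ be convolutions in $t$ with smooth probability kernels whose supports shrink to $0$. They are $C^1$ and locally equi-Lipschitz. They converge locally uniformly to $f,h,g$, together with their $(x,u)$-derivatives. Let $\Omega^j$ denote the corresponding feasible sets.

There are $M,\varepsilon_0>0$ such that, for large $j$, inequality (3) holds at all feasible points of

$$(h,g)+\sigma\big((h^j,g^j)-(h,g)\big),\qquad|\sigma|<2,$$

with $(t,x)$ within $\varepsilon_0$ of the graph of $\bar x$. Otherwise, normalizing $(\lambda,\gamma)$ and passing to the limit would contradict (A3), since $U$ is compact and $N^L_U$ has closed graph.

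By compactness, $\Omega(s,\bar x(s))\ne\emptyset$ for every $s\in[\bar a,\bar b]$. Apply Lemma 4.1 first with parameter $\sigma$, and then to $(h^j,g^j)$ with parameter $(t,x)$. On the $\varepsilon_0$-balls about the graph of $\bar x$, the maps $\Omega^j$ are nonempty valued and equi-Lipschitz, and they converge uniformly to $\Omega$. The same is then true of

$$F^j(\tau,y,z)=\{(\alpha,\alpha f^j(\tau,y,v),v):\ \alpha\in[\tfrac12,\tfrac32],\ v\in\Omega^j(\tau,y)\},$$

whose limit $F$ is defined in the same way from the original data.

### Step 2. Perturbed minimizers

Put $\bar X(s)=(s,\bar x(s),\int_{\bar a}^s\bar u)$, and let $\bar l$ be the cost of the minimizer. For $X=(\tau,y,z)$ define

$$\operatorname{end}X=(\tau(\bar a),y(\bar a),\tau(\bar b),y(\bar b)),\qquad\mathcal E=\{(e,m):e\in E,\ m\ge l(e)\}.$$

Fix a small $\varepsilon_1>0$. Let $\mathcal W$ be the set of $F$-trajectories with $\|X-\bar X\|\le2\varepsilon_1$. Let $\mathcal W^j$ be the set of $F^j$-trajectories with $\|X-\bar X\|\le\varepsilon_1$. These sets are complete.

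For $0<\eta<\varepsilon_1$ put $J(X)=d_{\mathcal E}(\operatorname{end}X,\bar l-\eta^2)$. The substitution $t=\tau(s)$ and local optimality show that $J>0$ on $\mathcal W$. Since $J(\bar X)\le\eta^2$, Ekeland's principle gives $X_\eta\in\mathcal W$, within $\eta$ of $\bar X$, that minimizes $J+\eta\|\cdot-X_\eta\|$ on $\mathcal W$.

Let $j\to\infty$ with $\eta$ fixed. By Filippov's estimate, $\mathcal W^j$ lies within $o(1)$ of $\mathcal W$ and contains points converging to $X_\eta$. These points minimize $J+\eta\|\cdot-X_\eta\|$ on $\mathcal W^j$ up to $o(1)$. A second use of Ekeland's principle, with the triangle inequality, gives $X_{\eta,j}\to X_\eta$ minimizing $J+2\eta\|\cdot-X_{\eta,j}\|$ on $\mathcal W^j$. For large $j$, $J(X_{\eta,j})>0$.

Take a diagonal sequence and relabel. We obtain $\eta_j\to0$ and minimizers $X_j=(\tau_j,y_j,z_j)\to\bar X$, whose controls $(\alpha_j,v_j)$ converge a.e. to $(1,\bar u)$.

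Choose a point of $\mathcal E$ nearest to $(\operatorname{end}X_j,\bar l-\eta_j^2)$, and let $(\zeta_j,-\lambda_{0j})$ be the resulting unit proximal normal. Replacing $J$ by the distance to this one point preserves the minimality of $X_j$. The new endpoint function is smooth near $\operatorname{end}X_j$, with gradient $\zeta_j$ there.

### Step 3. Multipliers

Theorem 4.2 gives arcs $P_j=(-r_j,p_j,0)$. The last component vanishes because $F^j$ does not depend on $z$ and the endpoint cost does not depend on $z(\bar b)$. Moreover,

$$(-r_j(\bar a),p_j(\bar a),r_j(\bar b),-p_j(\bar b))=\zeta_j+O(\eta_j).$$

Let $(A,P')$ be a limiting normal to $\operatorname{Gr}F^j$, with $P'=(-r',p',q')$. By a $C^1$ change of variables,

$$(A_\tau,A_y,q')+\alpha_jD_{t,x,u}\langle p',f^j\rangle$$

is a limiting normal to $\operatorname{Gr}\Omega^j$. Apply Lemma 4.1 and (3), take convex combinations, and select measurably. Along $(\tau_j,y_j,v_j)$ this gives

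$$(\dot r_j,-\dot p_j,\mu_j)=D_{t,x,u}\{\alpha_j\langle p_j,f^j\rangle-\langle\lambda_j,h^j\rangle-\langle\gamma_j,g^j\rangle\}+O(\eta_j),\tag{14}$$

with $\gamma_j\ge0$, $\langle\gamma_j,g^j\rangle=0$ and $|(\lambda_j,\gamma_j)|\le C(|p_j|+\eta_j)$. By Gronwall's inequality, $p_j$ and $r_j$ are uniformly bounded and equi-Lipschitz. The multiplier bound holds for each term of the convex combinations, so we may also take

$$\mu_j\in\operatorname{co}\big(N_U^L(v_j)\cap C'\mathbb B\big).$$

Pass to a subsequence along which $(\zeta_j,\lambda_{0j})$ converges, $(p_j,r_j)$ converges uniformly, and $(\dot p_j,\dot r_j,\lambda_j,\gamma_j,\mu_j)$ converges weak$^*$ in $L^\infty$.

The constraint values and the $(x,u)$-derivatives in (14) converge boundedly a.e. The map $v\mapsto\operatorname{co}(N^L_U(v)\cap C'\mathbb B)$ is upper semicontinuous with compact convex values. With Mazur's lemma, these facts give (M2) and $|(\lambda,\gamma)|\le C|p|$.

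The last inequality of Theorem 4.2 becomes, in the limit,

$$\alpha\big(\langle p,f(s,\bar x,u)\rangle-r\big)\le\langle p,f(s,\bar x,\bar u)\rangle-r$$

for all $\alpha\in[\frac12,\frac32]$ and $u\in\Omega(s,\bar x)$. Taking first $u=\bar u$ and then $\alpha=1$ gives (M3).

The limit $(\zeta,-\lambda_0)$ is a unit limiting normal to $\mathcal E$, which is the epigraph of $l$ plus the indicator of $E$. The sum rule gives $\lambda_0\ge0$ and (M4).

If $p$ vanishes at some point, then $|\dot p|\le C''|p|$ forces $p\equiv0$. Then $r\equiv0$ and $\zeta=0$, so $\lambda_0=1$. This proves (M1).

### Step 4. The time component of (14)

We may assume that each term in this component converges weak$^*$. Three observations identify the limits.

*First,* suppose that $\varphi$ has property (T). Let $Z$ be a compact set containing all relevant $(x,u)$. Then $\Phi(t)=D_t\varphi(t,\cdot)$ is a locally bounded measurable map into the separable space $C(Z)$. Its mollifications $\Phi^j$ therefore converge to it in $L^1_{\rm loc}$.

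Since $\dot\tau_j\ge1/2$, composition with $\tau_j$ at most doubles $L^1$ norms. Also, $\tau_j$ tends uniformly to the identity. Approximating $\Phi$ by continuous maps shows that $\Phi^j\circ\tau_j\to\Phi$ in $L^1$. Hence

$$D_t\varphi^j(\tau_j,y_j,v_j)\to D_t\varphi(\cdot,\bar x,\bar u)\quad\text{in }L^1.$$

The corresponding term of (14) thus converges to its classical counterpart.

*Second,* for any scalar locally Lipschitz $\varphi$, the distance from $D_t\varphi^j(\tau_j,y_j,v_j)$ to $\partial_t\varphi(s,\bar x,\bar u)$ tends to zero wherever $v_j(s)\to\bar u(s)$. Suppose the coefficients of a group of terms converge a.e. By Mazur's lemma, the limit of their sum lies in $\partial_t$ of the limiting linear combination. In particular, the limit of $\alpha_j\langle p_j,D_tf^j\rangle$ lies in $\partial_t\langle p,f\rangle$.

*Third,* write $\partial_tg_i=[g_i^-,g_i^+]$ along the minimizer. Since $\gamma_{j,i}\ge0$,

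$$\gamma_{j,i}\,g_i^--o(1)\le\gamma_{j,i}\,D_tg_i^j\le\gamma_{j,i}\,g_i^++o(1),$$

where the errors tend to zero in $L^1$. So the limit of the middle term lies in $\gamma_i\partial_tg_i$.

These observations prove (i) and (ii). Under the assumption of (iii), for a.e. $s$ we have $\mu_j(s)=0$ for large $j$. Every cluster point of $(\lambda_j(s),\gamma_j(s))$ then satisfies complementarity and $D_u\mathcal H=0$. By linear independence there is only one such point. Thus all coefficients converge a.e., and the second observation gives $\dot r\in\partial_t\mathcal H$. ∎

## 8. CONCLUSIONS AND FUTURE WORK

Under (A1)–(A3), the smoothness in time assumed in [5] can be relaxed to property (T). With generalized gradients, the dynamics and inequality constraints may be merely Lipschitz in time. The equality constraints may not: even with vanishing multipliers, they can make the Hamiltonian follow any Lipschitz function. By Theorem 5.2(iii), this cannot happen under full rank with $U$ inactive, so it is a cost of passing to the Mangasarian–Fromovitz condition.

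The example does not contradict the normal cone conditions of [4]. Convexifying a normal cone combines multipliers of opposite signs attached to different time slopes. The multipliers can cancel while their contributions to $\dot r$ add up.

We have not minimized the number of controls. Our examples have either entire data or a polyhedral control set, and we do not decide whether both can occur together.
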